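\documentclass[a4paper,UKenglish]{lipics-v2021}
\nolinenumbers
\hideLIPIcs
\newcommand{\NE}{\mathrm{NE}}

\title{A Short Proof of the Net Welfare Bound for Sybil Commitment Games}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Algorithmic mechanism design}
\keywords{Sybil attacks, false-name proofness, commitment, welfare}

\begin{document}
\maketitle

\begin{abstract}
Consider a symmetric game with bounded, super-additive utility, in which a
player can pay to enter several identities and commit each of them to act on its
own. The main theorem of Mazorra and Della Penna states that, if identities are
cheap and a single truthful identity is dominant for every number of players,
then equilibrium welfare with $n$ players is $\mathcal O(n/2^n)$. We prove a
sharp form of this theorem from one observation: the poorest player can aim at
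the two best positions of the game with one more identity. So the average payoff,
net of identity costs, at least halves with each arrival.

This bounds net welfare by $\mathcal O(n/2^n)$ however large the price of an
identity is, and improves the explicit estimate of the original proof. The same
rate holds for gross welfare if the price is zero or $\mathcal O(2^{-n})$. The
original cost hypothesis is ambiguous, and we show that the gross bound is false
if it is read as allowing a price of order $1/n^2$.
\end{abstract}

\section{Introduction}

Smart contracts let one participant appear as several, and let her promise
credibly that these identities will not coordinate. Mazorra and Della Penna
\cite{MDP} model this by \emph{Sybil commitment games}. Their main theorem, in
the subsection ``Lower bound for Sybil Commitment games'', says that a symmetric
game with bounded, super-additive utility can deter such behaviour only at an
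exponential loss of welfare.

Their proof adds the incentive constraints over the position of the extra
identity, and adds them again over the deviating player, with a separate estimate
for the last identity. The outcome is a recurrence with variable coefficients and
a cost term. It is unrolled into a product and a sum of products, which are then
estimated. We use a single incentive constraint for each $n$, and follow a
quantity in which the cost cancels.

\subsection{Simple Example}

Let an identity cost $1$. Suppose that two truthful players reach an equilibrium
paying $(6,4)$, so that their average net payoff is $4$. Suppose also that the
game with three identities has an equilibrium paying $(5,4,3)$, with average net
payoff $3$. The poorer of the two players nets $3$. If she commits a second
identity then, by symmetry, there is an equilibrium in which her identities earn
$5$ and $4$, and she nets $7$.

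The averages alone already show that she gains. The poorer player nets at most
$4$, and the two best of the three positions net at least $2\cdot3$. This
comparison is the whole proof.

\subsection{Related Literature}

Sybil attacks were introduced by Douceur \cite{Douceur}, and false-name bids in
auctions were studied by Yokoo, Sakurai and Matsubara \cite{YSM}. In \cite{WC},
Wagman and Conitzer study voting when additional identities are costly. In
\cite{Pan}, Pan et al.\ characterize the second-price auction by Sybil-proofness
and other axioms, without commitments. In oligopoly theory, committing to
independent copies of oneself is known as divisionalization \cite{Polasky,CGM}.

The closest work is \cite{MDP}, to which the model, the rate $n/2^n$ and the
deviation to two identities are due. The idea of halving is also known when
identities are free and receive equal shares. It appears in \cite{MDP} for reward
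distribution and cake cutting, and in \cite{Rebates} for rebates. Exponentially
decreasing rebates occur earlier in the false-name-proof redistribution
mechanisms of Tsuruta et al.\ \cite{Tsuruta}.

For commitment games, where payoffs may be unequal and identities are costly, the
only earlier proof we know is the one in \cite{MDP}. For a constant price, its
recurrence is equivalent to our halving inequality after a change of variable.
What we add is the choice of extreme players, which replaces the summations, and
that change of variable, which removes the products and the error estimate.

\subsection{Our contributions}

We consider symmetric games with bounded, super-additive utility. We write $c_n$
for the price of an identity when $n$ are present, and $R$ for the supremum of
the payoff of a lone agent. As in \cite{MDP}, a deviation is valued at the
equilibrium that is best for the deviator.
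\begin{itemize}
\item We prove that, if the game is Sybil-commitment-proof, every equilibrium
with $n$ players has welfare at most $nc_n+n(R-c_1)/2^{n-1}$. The proof is one
chain of inequalities and uses no earlier result.
\item We deduce the theorem of \cite{MDP} with the price read as a constant. We
also deduce the explicit estimate reached in its proof, for every constant price.
\item We show that our bound is attained whenever $nc_n$ is bounded and $R>c_1$.
In particular, with a variable price $c_n=1/n^2$, the rate $n/2^n$ holds for net
welfare but can fail for gross welfare.
\end{itemize}

\subsection{Organization of the paper}

Section~\ref{sec:games} recalls the model. Section~\ref{sec:bound} states the
bound, discusses the cost hypothesis and gives an application. The proofs are in
Appendix~\ref{appendix}.

\subsection{Notation}

We write $\mathbf A$ for the set of actions and $\emptyset$ for the empty list of
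actions. For a profile $x$, the lists $x_{-i}$ and $x_{-\{i,j\}}$ are obtained by
deleting the indicated entries. The set of Nash equilibria of a game $G$ is
$\NE(G)$. Welfare estimates written with $\mathcal O$ are upper bounds.

\section{Sybil Games}\label{sec:games}

In this section we set out the model of \cite{MDP}, including the conventions
that are implicit in the proof given there.

\subsection{Preliminary}

\textbf{Underlying game}: All players have the same utility $U$. A player who
controls the finite list of actions $a$, while the remaining actions are $z$,
receives $U(a,z)$. This value does not depend on the order of $z$, and there is a
null action that pays zero. The game $G_n$ has $n$ agents with one action each.
Its payoffs and its (gross) welfare are
\[
u_i(x)=U(x_i,x_{-i}),\qquad W(x)=\sum_{i=1}^n u_i(x).
\]
Permuting an equilibrium of $G_n$ gives an equilibrium with the payoffs permuted.
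We put $R=\sup_{a\in\mathbf A}U(a,\emptyset)\geq0$, which is finite if $U$ is
bounded. Mixed equilibria may be allowed throughout, with payoffs read as
expectations.

\textbf{Super-additivity}: The utility is super-additive if the owner of two
identities receives at least what they receive separately:
\begin{equation}\label{eq:super}
U\big((y_i,y_j),y_{-\{i,j\}}\big)\geq u_i(y)+u_j(y)
\qquad\text{for all $y$ and $i\neq j$.}
\end{equation}
This is the form used in \cite{MDP}.\footnote{One could instead freeze the second
argument and ask that $U((a,b),z)\geq U(a,z)+U(b,z)$ for all lists $a,b,z$.
Repeating $a$ then gives $kU(a,z)\leq\sup U$ for every $k$. For bounded $U$ this
forces $W\leq0$, and the bound $\mathcal O(n/2^n)$ is trivial.}

\subsection{Symmetric games with committed Sybils}

Fix a set $\mathcal L$ of utilities that can be declared, containing the true
one, and prices $c_1,c_2,\ldots\geq0$. The \emph{Sybil commitment extension} of
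$U$ is played as follows.
\begin{enumerate}
\item Each player commits finitely many identities, at least one, and gives each
a utility from $\mathcal L$. An identity with utility $U$ is called
\emph{truthful}.
\item The identities and their utilities become public. They play a Nash
equilibrium as separate agents.
\item If a player's $k$ identities play $a$ and the other $m$ identities play
$z$, she receives $U(a,z)-kc_{k+m}$.
\end{enumerate}
The linear cost $C(k,m)=ck$ of \cite{MDP} is the case $c_n=c$. Letting the price
vary does not lengthen the proof.

\textbf{Sybil-commitment equilibrium, see \cite{MDP}}: This is a profile of
commitments, together with an equilibrium of the second phase, such that no
player can change her commitment and be better off at some equilibrium of the
resulting second phase.

The extension is \emph{Sybil-commitment-proof} (SCP) if one truthful identity is
dominant for every number of players. That is, whatever the others commit, the
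second phase that follows this choice has an equilibrium, and each such
equilibrium pays the player at least as much as any equilibrium that follows
another choice. We only need the following consequence.
\begin{description}
\item[(H)] For every $n\geq1$ there is $x^n\in\NE(G_n)$ such that one truthful
identity per player, followed by $x^n$, is a Sybil-commitment equilibrium.
\end{description}

\section{Sybil Proofness with Commitments}\label{sec:bound}

\subsection{Welfare bound for Sybil Commitment games}

We state the bound for the \emph{net} welfare $W(x)-nc_n$, which is what $n$
truthful players keep after paying for their identities.

\begin{theorem}\label{thm:main}
Let the players share a super-additive utility $U$ with $R<\infty$. Suppose that
the Sybil commitment extension is SCP, or just that it satisfies (H). Then, for
every $n\geq1$ and every $x\in\NE(G_n)$,
\begin{equation}\label{eq:main}
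W(x)-nc_n\leq\frac{n}{2^{n-1}}\,(R-c_1).
\end{equation}
In particular, net welfare in equilibrium is $\mathcal O(n/2^n)$, and so is gross
welfare if $c_n=\mathcal O(2^{-n})$.
\end{theorem}

For a constant price $c$ and $n\geq2$, we have $n\leq2(n-1)$ and $n\leq n^2/2$.
Therefore
\begin{equation}\label{eq:old}
W(x)\leq\frac{n}{2^{n-1}}R+cn\leq\frac{n-1}{2^{n-2}}R+\frac c2n^2.
\end{equation}
The right-hand side is the explicit estimate with which the proof in \cite{MDP}
ends. So everything that follows from that estimate also follows from
Theorem~\ref{thm:main}.

\subsection{The cost hypothesis}

The theorem of \cite{MDP} concludes that $W=\mathcal O(n/2^n)$ from the
hypothesis $c=\mathcal O(1/l^2)$, where $l$ is not specified. If $c$ is a
constant, as in the cost function $C(k,m)=ck$, then letting $l$ grow gives $c=0$,
and the conclusion is immediate from \eqref{eq:old}.

The other possibility is that the price falls with the number $l$ of identities.
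Then Theorem~\ref{thm:main} gives the conclusion for net welfare. For gross
welfare it is false, because \eqref{eq:main} cannot be improved.

\begin{proposition}\label{prop:tight}
Suppose that $nc_n$ is bounded, and let $R>c_1$. There is a bounded,
super-additive utility $U$ with this value of $R$ whose extension with
$\mathcal L=\{U\}$ is SCP, and for which \eqref{eq:main} is an equality for every
$n$ and every $x\in\NE(G_n)$.
\end{proposition}

For example, $c_n=1/n^2$ and $R=2$ give an SCP game with gross welfare
$1/n+n/2^{n-1}$. More generally, among prices with $nc_n$ bounded, the gross
bound $\mathcal O(n/2^n)$ holds for all the games in Theorem~\ref{thm:main} if
and only if $c_n=\mathcal O(2^{-n})$. The step of \cite{MDP} that fails for a
price of order $1/n^2$ is the last one, which discards the term $cn^2/2$ in
\eqref{eq:old}.

\textbf{Note}: Letting $l$ count the real players, or the payer's own identities,
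does not rescue the gross bound. Appendix~\ref{appendix} gives a game with
welfare $1/n$ that is a counterexample under both readings.

\subsection{A non-SCP example}

The application to Cournot competition in \cite{MDP} needs no asymptotics. Let
$\mathbf A=\mathbb R_+$ and $u_i(x)=x_i(\beta-\sum_jx_j)$ with $\beta>0$, and let
an owner collect the profits of her firms. Then $R=\beta^2/4$. With four firms,
it is an equilibrium for each to produce $\beta/5$ and earn $\beta^2/25$. For a
constant price $c$, inequality \eqref{eq:main} with $n=4$ reads
\[
\frac{\beta^2}{25}-c\leq\frac18\Big(\frac{\beta^2}{4}-c\Big).
\]
Hence the game is not SCP when $c<\beta^2/100$.

\appendix
\section{Appendix}\label{appendix}

\subsection{Proofs}

\textbf{Proof of Theorem \ref{thm:main}}: For a profile $x$ of $G_n$, let
$\mu(x)=W(x)/n-c_n$ be the average net payoff. We show by induction that
$\mu\leq(R-c_1)/2^{n-1}$ on $\NE(G_n)$. For $n=1$ this is the definition of $R$.

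Let $y\in\NE(G_{n+1})$, and let $i$ be a player with the lowest payoff at $x^n$.
After permuting $y$, we may assume that its two highest payoffs are in positions
$i$ and $n+1$. If player $i$ commits a second truthful identity, numbered $n+1$,
then $y$ is an equilibrium of the second phase. So (H) and \eqref{eq:super} give
the middle inequality in
\[
\mu(x^n)\;\geq\;u_i(x^n)-c_n\;\geq\;u_i(y)+u_{n+1}(y)-2c_{n+1}\;\geq\;2\mu(y).
\]
The outer ones hold because the lowest payoff is at most the average, and the two
highest add up to at least twice the average. Hence
$\mu(y)\leq\mu(x^n)/2\leq(R-c_1)/2^{n}$. \hfill$\square$

\medskip\noindent
\textbf{Proof of Proposition \ref{prop:tight}}: Take $\mathbf A=\{0,1\}$, and
write $|a|$ for the number of ones in a list $a$. Given positive numbers
$v(1),v(2),\ldots$ with $nv(n)$ bounded, define
\begin{equation}\label{eq:game}
U(a,z)=|a|\cdot v(|a|+|z|),
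\end{equation}
with value $0$ when $|a|=0$. This utility is bounded, satisfies \eqref{eq:super}
with equality, and has $R=v(1)$. Action $1$ is strictly dominant in $G_n$, so the
equilibrium is unique and has welfare $nv(n)$.

Choose $v(n)=c_n+(R-c_1)/2^{n-1}$, so that \eqref{eq:main} is an equality. A
player who commits $k$ identities against $m$ others receives
\[
k\big(v(k+m)-c_{k+m}\big)=\frac{k}{2^{k-1}}\cdot\frac{R-c_1}{2^m}.
\]
Since $k\leq2^{k-1}$, the choice $k=1$ is optimal for every $m$. So the extension
is SCP. \hfill$\square$

\medskip\noindent
\textbf{Proof of the Note}: Use \eqref{eq:game} with $v(n)=1/n^2$ and
$\mathcal L=\{U\}$, so that equilibrium welfare is $1/n$.

First let the price be $1/l^2$ when there are $l$ real players. A player with
$k\geq1$ identities faces $m\geq l-1$ others and receives
$k\big((k+m)^{-2}-l^{-2}\big)$. The second factor is non-positive and decreasing
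in $k$, so $k=1$ is optimal.

Now let a player with one identity pay nothing, and a player with $l\geq2$
identities pay $1/l^2$ for each. Against $m$ others, the former receives
$(1+m)^{-2}>0$ and the latter $l/(l+m)^2-1/l\leq0$. In both cases one identity is
dominant. \hfill$\square$

\begin{thebibliography}{9}

\bibitem{CGM}
Luis~C. Corch\'on and Miguel Gonz\'alez-Maestre.
\newblock On the competitive effects of divisionalization.
\newblock {\em Mathematical Social Sciences}, 39(1):71--79, 2000.

\bibitem{Douceur}
John~R. Douceur.
\newblock The Sybil attack.
\newblock In {\em International Workshop on Peer-to-Peer Systems}, pages
251--260, 2002.

\bibitem{MDP}
Bruno Mazorra and Nicol\'as Della~Penna.
\newblock The cost of Sybils, credible commitments, and false-name proof
mechanisms.
\newblock arXiv:2301.12813, 2023.

\bibitem{Rebates}
Bruno Mazorra and Nicol\'as Della~Penna.
\newblock Towards optimal prior-free permissionless rebate mechanisms, with
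applications to automated market makers \& combinatorial orderflow auctions.
\newblock arXiv:2306.17024, 2023.

\bibitem{Pan}
Minghao Pan, Bruno Mazorra, Christoph Schlegel, and Akaki Mamageishvili.
\newblock On Sybil-proof mechanisms.
\newblock arXiv:2407.14485, 2024.

\bibitem{Polasky}
Stephen Polasky.
\newblock Divide and conquer: On the profitability of forming independent rival
divisions.
\newblock {\em Economics Letters}, 40(3):365--371, 1992.

\bibitem{Tsuruta}
Shunsuke Tsuruta, Masaaki Oka, Taiki Todo, Yujiro Kawasaki, Mingyu Guo, Yuko
Sakurai, and Makoto Yokoo.
\newblock Optimal false-name-proof single-item redistribution mechanisms.
\newblock In {\em AAMAS}, pages 221--228, 2014.

\bibitem{WC}
Liad Wagman and Vincent Conitzer.
\newblock Optimal false-name-proof voting rules with costly voting.
\newblock In {\em AAAI}, pages 190--195, 2008.

\bibitem{YSM}
Makoto Yokoo, Yuko Sakurai, and Shigeo Matsubara.
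\newblock The effect of false-name bids in combinatorial auctions: New fraud in
internet auctions.
\newblock {\em Games and Economic Behavior}, 46(1):174--188, 2004.

\end{thebibliography}
\end{document}
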